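# Minimax Limits of Instrument Selection with Nonignorable Nonresponse

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedures that search among the covariates for a nonresponse instrument have been justified at a fixed population. We study whether any procedure can be accurate uniformly over populations. We assume a parametric outcome model, a nonparametric propensity with values in $[a,b]\subset(0,1)$, and $p$ covariates on a cube with a known or regular parametric density. At least $s$ covariates are instruments, but it is not known which.

Consider normal linear regression with parameters in a compact box and slopes bounded away from zero. With $N$ observations, the minimax error for the population mean is of order $N^{-1/2}$ if $s>p/2$. If $s\le p/2$, it is asymptotic to $\bar\sigma\log(b/a)/\sqrt{8\log N}$, where $\bar\sigma$ is the largest error standard deviation allowed. This equals, including the constant, the minimax error with no instrument. For multilinear interactions with nonzero coefficients, we find the exact threshold that replaces $p/2$.

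For smooth parametric models we give a necessary and sufficient condition for uniform root-$N$ estimation. With nonzero slopes, one unknown instrument suffices for probit regression, Poisson regression, and linear regression with any known smooth, positive, nonnormal error density. Logistic regression requires a majority.

## 1 Introduction

Let $Y$ be a response that may be missing, $X=(X_1,\dots,X_p)$ a fully observed covariate vector, and $R$ the indicator that $Y$ is observed. Nonresponse is nonignorable when the propensity $\pi(y,x)=P(R=1\mid Y=y,X=x)$ depends on $y$. We leave the form of $\pi$ unspecified and assume a parametric conditional density
$$p(y\mid x)=p_\theta(y\mid x).\tag{1}$$
A covariate is an instrument if it enters (1) but not $\pi$. Tang et al. (2003) and Zhao and Shao (2015) estimated $\theta$ by pseudo likelihood with a given instrument, and Fang and Shao (2016) treated model selection in that setting.

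Instruments are seldom given. Chen et al. (2021) proposed to search for them with a validation criterion. Chen and Shao (2025) combined this search with variable and model selection, and obtained consistent selection and an asymptotically normal estimator under regularity conditions. Wang et al. (2021) studied the search with a parametric propensity. These guarantees concern a fixed population.

Pointwise guarantees after selection need not be uniform (Leeb and Pötscher, 2005). One source of difficulty, an instrument that barely predicts $Y$, is studied by Bücker (2026). Here every covariate is a strong predictor, and the only uncertainty is which ones are excluded from $\pi$. A natural benchmark is the problem with no instrument. Ma et al. (2024) showed that a normal mean then has minimax error of order $(\log N)^{-1/2}$ when the propensity has fixed positive bounds. We know of no earlier minimax result for an unknown instrument under (1).

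Our main result is that, for a normal linear model under the conditions of Sections 2 and 3, the search can be worth nothing in the minimax sense. One given instrument yields the rate $N^{-1/2}$. Knowing only that $\lfloor p/2\rfloor$ of the covariates are instruments does not improve even the leading constant of the no-instrument risk for $E(Y)$. One further instrument restores $N^{-1/2}$. We also determine which interaction structures, error laws and exponential families escape this lower bound.

Some ingredients have counterparts in causal inference. Kang et al. (2016) used a majority rule for invalid instrumental variables. Sun et al. (2023) built moment conditions that hold whichever instruments are valid. The special role of normal errors is familiar from causal discovery (Shimizu et al., 2006), as is the use of mixed derivatives of a log density (Hoyer et al., 2009).

Section 2 characterizes uniform root-$N$ estimation. Section 3 gives the sharp results for normal regression, and Section 4 treats other parametric models. Proofs are in the Appendix.

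## 2 Instrument Selection at the Root-$N$ Rate

We observe $N$ independent units $(x_i,r_i,r_iy_i)$. Write $\ell_\theta=\log p_\theta$, let $\dot\ell_\theta$ be its gradient in $\theta$, and put $x_S=(x_j:j\in S)$. The dimension $p\ge2$ is fixed. We use the following conditions.

**(A1)** $X$ has a density $f$ on $\mathcal X=[0,1]^p$. It belongs to a class $\mathcal F$ whose members satisfy $K^{-1}\le f\le K$. Some estimator $\hat f$ based on $n$ covariate vectors satisfies $\sup_{\mathcal F}E\int|\hat f-f|=O(n^{-1/2})$.

**(A2)** $\pi$ is measurable and $a\le\pi\le b$, where $0<a<b<1$. We put $\Lambda=\log(b/a)$.

**(A3)** $\theta$ ranges over an open set $\Omega\subset\mathbb R^d$. The densities are taken with respect to a measure $\nu$ on $\mathbb R$ that is finite on bounded sets and has closed support $\mathcal Y$. Both $\ell_\theta$ and $\dot\ell_\theta$ are finite and continuous on $\Omega\times\mathcal Y\times\mathcal X$.

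**(A4)** Each point of $\Omega$ has a neighborhood $O$ with $\int(\sup_{O\times\mathcal X}|\dot\ell_\theta|^2)(\sup_{O\times\mathcal X}p_\theta)\,d\nu<\infty$.

The estimator in (A1) plays the role of the parametric covariate model in the pseudo likelihood. All our lower bounds hold even when $f$ is known.

Let $\Pi_S$ be the set of propensities that satisfy (A2) and are free of $x_S$. For compact $\Theta\subset\Omega$, define
$$\mathcal P_s(\Theta)=\{(\theta,\pi,f):\ \theta\in\Theta,\ f\in\mathcal F,\ \pi\in\Pi_S\text{ for some }S\text{ with }|S|=s\}.$$
The case $s=0$ assumes no instrument. We call $\theta$ *root-$N$ estimable* if, for every compact $\Theta\subset\Omega$,
$$\inf_{\tilde\theta}\sup_{\mathcal P_s(\Theta)}E|\tilde\theta-\theta|=O(N^{-1/2}).$$

The observed law is determined by $f$ and the product $\pi p_\theta$. A change in $\theta$ can therefore be hidden partly in a propensity free of $x_S$ and partly in a competing propensity free of $x_T$. Accordingly, say that a function $u(y,x)$ *splits over* $(S,T)$ if
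$$u=u_1+u_2,\qquad u_1\text{ free of }x_S,\quad u_2\text{ free of }x_T.\tag{2}$$
In the next two conditions, $S$ and $T$ range over all sets of size $s$, possibly overlapping or equal.

**(I)** If $\theta,\theta'\in\Omega$, $\pi\in\Pi_S$, $\pi'\in\Pi_T$ and $\pi p_\theta=\pi'p_{\theta'}$ almost everywhere, then $\theta=\theta'$.

**(II)** No score $v^{\mathsf T}\dot\ell_\theta$ with $v\ne0$ and $\theta\in\Omega$ splits over $(S,T)$.

We next define a selection criterion. Let $\lambda$ be the product of $\nu$ and Lebesgue measure. Let $B_1,B_2,\dots$ list the closed bounded boxes with rational endpoints, intersected with $\mathcal Y\times\mathcal X$. Choose $L_l\ge1$ that bounds $\lambda(B_l)$ and, on $B_l$, bounds both $1/p_\theta$ and its Lipschitz constant in $\theta\in\Theta$. Put $w_l=2^{-l}/L_l$.

Set $n=\lfloor N/2\rfloor$. Compute $\hat f$ from the last $N-n$ units and truncate it to $[K^{-1},K]$. Define
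$$\hat G_l(\theta)=\frac1n\sum_{i\le n:\,r_i=1}\frac{1\{(y_i,x_i)\in B_l\}}{p_\theta(y_i\mid x_i)\hat f(x_i)},\qquad 
V(\theta,S)=\min_{\pi\in\Pi_S}\sum_l w_l\Big|\hat G_l(\theta)-\int_{B_l}\pi\,d\lambda\Big|.$$
Thus $V$ measures how far the propensity implied by $\theta$ is from $\Pi_S$. Let $(\hat\theta,\hat S)$ minimize $V$ over $\theta\in\Theta$ and $|S|=s$.

**Theorem 1.** *Assume (A1)–(A3) and $1\le s\le p$.*

*(i) If (I) and (II) hold, then $\sup_{\mathcal P_s(\Theta)}E|\hat\theta-\theta|=O(N^{-1/2})$ for every compact $\Theta\subset\Omega$.*

*(ii) Suppose that (I) holds and that (II) holds whenever $S=T$. At each fixed population in $\mathcal P_s(\Theta)$, we have $P(\pi\in\Pi_{\hat S})\to1$ and $\hat\theta-\theta=O_P(N^{-1/2})$. If a valid $S$ is given, the minimizer of $V(\cdot,S)$ has expected error $O(N^{-1/2})$ uniformly.*

*(iii) If (I) fails, or if (II) fails and (A4) holds, then $\theta$ is not root-$N$ estimable.*

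Under (A1)–(A4), conditions (I) and (II) are therefore necessary and sufficient. Result (ii) shows that a pointwise guarantee needs the score condition for only one candidate set at a time. A uniform guarantee needs it for every pair of candidates. The next section measures the gap between the two.

## 3 Lower Bounds for Normal Regression

Let $\mathcal A$ be a family of subsets of $\{1,\dots,p\}$ containing the empty set and all singletons. Consider
$$Y\mid X=x\sim N(m(x),\sigma^2),\qquad m(x)=\sum_{A\in\mathcal A}\beta_A\prod_{j\in A}x_j.\tag{3}$$
Here $\Omega$ is defined by $\sigma>0$ and $\beta_A\ne0$ for all nonempty $A\in\mathcal A$. In other words, we grant that variable and model selection have been carried out without error. Let $\Theta\subset\Omega$ be a product of nondegenerate compact intervals, and let $\bar\sigma$ be the largest value of $\sigma$ in $\Theta$. For $\mu=E(Y)$, put
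$$\mathcal R_N(s)=\inf_{\tilde\mu}\sup_{\mathcal P_s(\Theta)}E|\tilde\mu-\mu|.$$

The intercept score is $(y-m)/\sigma^2$, and it splits over $(S,T)$ if no member of $\mathcal A$ meets both sets. We call such a pair a *hole*, following the term for graphs in McDiarmid and Yolov (2017). Define
$$h=\max\{s\ge0:\ \text{there is a hole }(S,T)\text{ with }|S|=|T|=s\}.$$
For the linear model, holes are exactly the disjoint pairs, so $h=\lfloor p/2\rfloor$.

**Theorem 2.** *Assume (A1), (A2) and model (3), with $\Theta$ as above.*

*(i) If $h<s\le p$, then $\theta$ is root-$N$ estimable and $\mathcal R_N(s)\asymp N^{-1/2}$.*

*(ii) If $0\le s\le h$, then*
$$\mathcal R_N(s)=\{1+o(1)\}\,\frac{\bar\sigma\log(b/a)}{\sqrt{8\log N}}.$$
*In particular, $\mathcal R_N(h)/\mathcal R_N(0)\to1$.*

*(iii) In the linear model, the minimax expected absolute error for each slope is of order $N^{-1/2}$ if $s>p/2$, and of order $(\log N)^{-1/2}$ if $s\le p/2$.*

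*(iv) For every $s\ge1$, the conclusions of Theorem 1(ii) hold.*

For $1\le s\le h$, results (ii) and (iv) concern the same class of populations. At each of them, selection is consistent and estimation is root-$N$ consistent. Nevertheless, no procedure has worst-case error $O(N^{-c})$ for any $c>0$.

The constant in (ii) is attained by averaging extreme responses within small covariate cells, with no attempt to find an instrument. Extracting a normal mean from the tails under a bounded propensity is not a new idea; see Ma et al. (2024). The main content of (ii) is that $h$ unknown instruments cannot improve on it.

The threshold depends on how the interactions are arranged. One unknown instrument suffices exactly when every two covariates occur together in some term. If the only interactions are the products $X_1X_j$, $j\ge2$, then $h=\lfloor(p-1)/2\rfloor$, so they hardly help.

The restriction to multilinear means matters in (i). In a full quadratic model at $m=x_1^2+x_1x_2+x_2^2$, the score
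$$\sigma^{-2}(y-m)(x_1-x_2)=\sigma^{-2}\{(yx_1-x_1^3)-(yx_2-x_2^3)\}$$
splits despite the interaction.

The lower bound is not confined to special propensities. In the linear model it appears near every population that has two instruments.

**Corollary 3.** *Take a normal linear population satisfying (A1), with nonzero slopes and mean $\mu$. Suppose its propensity $\pi_0>0$ is free of two covariates $x_j$ and $x_k$. For every $\epsilon>0$ there are normal linear populations $P_N^+$ and $P_N^-$, with the same $f$, slopes and $\sigma$, such that:*

*(i) both propensities lie between $e^{-\epsilon}\pi_0$ and $\pi_0$;*

*(ii) under $P_N^+$, $X_j$ is an instrument and $X_k$ is not, and the reverse holds under $P_N^-$;*

*(iii) the means are $\mu\pm\{1+o(1)\}\sigma\epsilon/\sqrt{8\log N}$;*

*(iv) the total variation distance between the two laws of the observed sample tends to zero.*

In this construction the invalid member of the pair enters $\log\pi$ linearly, with a coefficient of order $(\log N)^{-1/2}$. This is far above the usual detection scale $N^{-1/2}$, yet no test can tell which covariate is invalid. The corollary applies even if all covariates are instruments under $\pi_0$.

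If the propensity may approach zero in the tails of $Y$, pointwise consistency can fail as well. The next construction builds on the normal–logistic identity in Example 3 of Miao et al. (2016), which has no instrument.

**Theorem 4.** *Fix a positive density $f$ on $\mathcal X$, nonzero slopes $\beta_1,\dots,\beta_p$, a value $\sigma>0$, and distinct numbers $\delta_1,\dots,\delta_p$. There are $p$ populations with the same observed law such that, in the $j$th,*
$$Y\mid X\sim N\Big(\delta_j+\sum_k\beta_kX_k,\ \sigma^2\Big),$$
*the propensity is smooth with values in $(0,1)$, and $X_j$ is the only instrument. For every $N$, any selection rule is correct with probability at most $1/p$ in one of these populations.*

Hence the regularity conditions of any consistency theorem for instrument search must exclude all but at most one of these populations.

## 4 Other Parametric Models

Chen and Shao (2025) also select the model (1), for example between logistic and probit regression. This choice affects how many instruments are needed. Let $\eta=\beta_0+\sum_j\beta_jx_j$ with $\beta_1,\dots,\beta_p$ nonzero, and consider three types of model.

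**(a)** $Y=\eta+\sigma\xi$, where $\sigma>0$ is unknown and $\xi$ is independent of $X$ with a known density $e^\psi$, $\psi\in C^3(\mathbb R)$.

**(b)** $p_\theta(y\mid x)=\exp\{y\eta-\zeta(\eta)\}$ with respect to a known nondegenerate measure $\nu$. The parameter is restricted so that $\eta(\mathcal X)$ lies in the interior $\mathcal I$ of the natural parameter space.

**(c)** $Y$ is binary and $P(Y=1\mid x)=\Phi(\eta)$.

Call a model of type (a) *exceptional* if $\xi$ is normal. Call a model of type (b) exceptional if the family is normal, is gamma up to an affine transformation of $Y$, or has bounded support and contains a symmetric distribution. Model (c) is not exceptional.

**Theorem 5.** *Assume (A1), (A2) and $1\le s\le p$. In a model of type (a), (b) or (c), $\theta$ is root-$N$ estimable if and only if $s>p/2$ or the model is not exceptional.*

One unknown instrument thus suffices with logistic errors, Student errors with known degrees of freedom, Poisson regression and probit regression. Logistic regression is exceptional because $\ell_\theta-\ell_{-\theta}=(2y-1)\eta$ splits over disjoint sets. When $s\le p/2$ and the coefficients are small relative to $\Lambda$, reversing all their signs and changing the instrument can leave the observed law unchanged.

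The known error shape in (a) is important. If the error family also contains its exponential tilts, then $y-E(Y\mid x)$ is a score, and (II) fails for $s\le p/2$.

## 5 Conclusion

Under (A1)–(A4), instrument search admits a uniform root-$N$ guarantee exactly when the parameter is identified and no score splits between two candidate sets. In the normal linear model this requires a strict majority of instruments. Without one, the minimax risk for the mean is asymptotically that of having none. These findings do not contradict the pointwise results of Chen and Shao (2025), but they limit how far any method can strengthen them.

Our results assume fixed $p$ and bounded covariates, and the root-$N$ upper bounds use the density estimator in (A1). The criterion $V$ serves to prove attainability. We make no claim about its efficiency or computational cost.

## Appendix: Proofs

We use the two-point method (Tsybakov, 2009, Chapter 2). Suppose two populations have parameter values $\gamma,\gamma'$ and sample laws at total variation distance $\Delta$. By the triangle inequality, every estimator satisfies
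$$\max\{E|\tilde\gamma-\gamma|,\ E'|\tilde\gamma-\gamma'|\}\ge\tfrac12|\gamma-\gamma'|(1-\Delta).\tag{4}$$
Moreover, $\Delta$ is at most $N$ times the total variation distance for one observation, and at most $\sqrt N$ times the Hellinger distance for one observation. We write $[z]_t$ for $z$ truncated to $[-t,t]$, $\bar\Phi=1-\Phi$, and $\partial_j=\partial/\partial x_j$.

Let $Q_S$ average a function over $x_S$ with respect to Lebesgue measure, and put $D=(1-Q_S)(1-Q_T)$. The two factors commute, so $D$ annihilates functions free of $x_S$ and functions free of $x_T$. If a continuous $u$ splits, we may take $u_1=u|_{x_S=0}$ in (2), so both parts are continuous and $Du=0$. Conversely, if $u$ is continuous and $Du=0$ almost everywhere, then $u=Q_Su+Q_T(u-Q_Su)$ everywhere, so $u$ splits. We record two consequences.

**(F1)** If $\pi p_\theta=\pi'p_{\theta'}$ almost everywhere with $\pi\in\Pi_S$ and $\pi'\in\Pi_T$, then $\ell_\theta-\ell_{\theta'}$ is bounded by $\Lambda$ and splits over $(S,T)$.

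**(F2)** If $u$ is $C^2$ in $x$ and splits over $(S,T)$, then $\partial_j\partial_ku=0$ for $j\in S$ and $k\in T$. Also $\partial_ju=0$ for $j\in S\cap T$.

### Proof of Theorem 1

Put $\|u\|=\sum_lw_l|\int_{B_l}u\,d\lambda|$. If $\|u\|=0$, then $u=0$ almost everywhere. The set $\Pi_S=\{a\le\pi\le b,\ Q_S\pi=\pi\}$ is compact and metrizable in the weak-star topology of $L^\infty(\lambda)$. The series defining $V$ converges uniformly and has continuous terms. Hence the minima exist and can be chosen measurably.

*Step 1: stability.* Fix $S,T$. Assume (I), and that no score with $v\ne0$ splits over $(S,T)$. We claim that, for some $c>0$,
$$\|\pi p_\theta/p_{\theta'}-\pi'\|\ge c|\theta-\theta'|\qquad(\theta,\theta'\in\Theta,\ \pi\in\Pi_S,\ \pi'\in\Pi_T).\tag{5}$$
Otherwise there is a sequence with $d_i=|\theta_i-\theta_i'|>0$ along which the left side is $o(d_i)$. Pass to a subsequence on which $\theta_i\to\theta$, $\theta_i'\to\theta'$, $(\theta_i-\theta_i')/d_i\to v$, and $\pi_i\to\pi$, $\pi_i'\to\pi'$ in the weak-star sense.

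Taking limits on each box gives $\pi p_\theta=\pi'p_{\theta'}$. By (I), $\theta=\theta'$. Hence $\pi=\pi'$, and this function is free of $x_{S\cup T}$.

Fix a box $B=B_l$ and put $\varphi=D1_B$. This is a finite linear combination of indicators of rational boxes, so $|\int\varphi u\,d\lambda|\le C_B\|u\|$. By Fubini's theorem, $\int\varphi u\,d\lambda=\int_BDu\,d\lambda$. In particular, $\int\varphi\pi_i\,d\lambda=\int\varphi\pi_i'\,d\lambda=0$. Therefore
$$\int\varphi\,\pi_i\,\frac{p_{\theta_i}/p_{\theta_i'}-1}{d_i}\,d\lambda\to0.$$
By (A3), the fraction converges to $v^{\mathsf T}\dot\ell_\theta$ uniformly on bounded sets. It follows that $\int_BD(\pi v^{\mathsf T}\dot\ell_\theta)\,d\lambda=0$ for every $B$.

Multiplication by $\pi$ commutes with $D$, because $\pi$ is free of $x_{S\cup T}$. Since $\pi\ge a$, we get $D(v^{\mathsf T}\dot\ell_\theta)=0$ almost everywhere. This score splits and $|v|=1$, a contradiction. Thus (5) holds.

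*Step 2: sampling error.* Let $(\theta,\pi,f)$ be the true population, and put $G_l(\theta')=\int_{B_l}\pi p_\theta/p_{\theta'}\,d\lambda$. Given $\hat f$, the mean of $\hat G_l(\theta')$ differs from $G_l(\theta')$ by at most $KL_l\int|\hat f-f|$.

The summands of $\hat G_l$ are bounded by $KL_l$ and are $KL_l$-Lipschitz in $\theta'$. For such a class, the expected supremum of the centered average is at most $CL_ln^{-1/2}$, where $C$ depends only on $K$ and $\Theta$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). By (A1),
$$e_N=\sum_lw_l\sup_{\theta'\in\Theta}|\hat G_l(\theta')-G_l(\theta')|$$
satisfies $Ee_N=O(N^{-1/2})$ uniformly. At the true $\theta$ and a valid $S$, we have $V(\theta,S)\le e_N$. If $\hat\pi$ attains $V(\hat\theta,\hat S)$, then
$$\|\pi p_\theta/p_{\hat\theta}-\hat\pi\|\le e_N+V(\hat\theta,\hat S)\le2e_N.\tag{6}$$
There are finitely many pairs $(S,T)$, so (5) and (6) prove (i).

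*Step 3: proof of (ii).* If $S$ is given, use (5) with $T=S$. Now fix a population and a set $T$ of size $s$ with $\pi\notin\Pi_T$. By (I) and compactness, $\|\pi p_\theta/p_{\theta'}-\pi'\|$ has a positive minimum over $\Theta\times\Pi_T$. So (6) gives $P(\hat S=T)\to0$. On the event $\pi\in\Pi_{\hat S}$, apply (5) with both sets equal to $\hat S$.

*Step 4: proof of (iii).* If (I) fails, apply (4) with $\Delta=0$. Suppose instead that $v^{\mathsf T}\dot\ell_\theta=u_1+u_2$ as in (2), where $|v|=1$ and $u_1=v^{\mathsf T}\dot\ell_\theta|_{x_S=0}$. With $O$ from (A4), put $W(y)=\sup_{O\times\mathcal X}|\dot\ell|$. Then $|u_1|,|u_2|\le2W$. Define
$$q_t=\sqrt{ab}\,e^{-[tu_1]_{\Lambda/2}}\,p_{\theta+tv},\qquad q_t'=\sqrt{ab}\,e^{[tu_2]_{\Lambda/2}}\,p_\theta.\tag{7}$$
The two propensities lie in $\Pi_S$ and $\Pi_T$, respectively.

As $t\downarrow0$, the function $t^{-1}\log(q_t/q_t')$ tends to zero pointwise and is bounded in absolute value by $5W$. Since $(\sqrt q-\sqrt{q'})^2\le\max(q,q')\log^2(q/q')$, dominated convergence gives
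$$\int(\sqrt{q_t}-\sqrt{q_t'})^2\,d\lambda=o(t^2).$$
The response rates $\rho=\int q_t\,d\nu$ and $\rho'=\int q_t'\,d\nu$ are at most $b$. By the Cauchy–Schwarz inequality, at each $x$,
$$(\sqrt{1-\rho}-\sqrt{1-\rho'})^2\le\frac{(\rho-\rho')^2}{4(1-b)}\le\frac1{1-b}\int(\sqrt{q_t}-\sqrt{q_t'})^2\,d\nu.$$
With a common $f$, the two observed laws are therefore at Hellinger distance $o(t)$.

Let $\Theta$ be a small closed ball around $\theta$ and take $t=M/\sqrt N$. By (4), the lower limit of $\sqrt N$ times the minimax risk is at least $M/2$. Since $M$ is arbitrary, (iii) follows. ∎

### Proof of Theorem 2

*Step 1: proof of (i) and (iv).* The difference $\ell_\theta-\ell_{\theta'}$ is a polynomial in $y$, and it is bounded only if the variances and mean functions agree. Thus (F1) gives (I).

Every score has the form
$$u=\sigma^{-2}\{(y-m)g+\tau(y-m)^2\}-\tau,$$
where the multilinear polynomial $g$ is the directional derivative of $m$, and $\tau$ is that of $\log\sigma$. Suppose $u$ splits over $(S,T)$. We show that $g=0$ and $\tau=0$ unless $(S,T)$ is a hole. Subscripts $j,k$ on $m$ and $g$ denote partial derivatives. We use repeatedly that a product of nonzero polynomials is nonzero.

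If $j\in S\cap T$, then (F2) gives
$$0=\sigma^2\partial_ju=(y-m)(g_j-2\tau m_j)-m_jg.$$
So $m_jg=0$ and $g_j=2\tau m_j$. Since $m_j\ne0$, we get $g=0$ and $\tau=0$. This proves (iv).

If $S,T$ are disjoint but do not form a hole, there are $j\in S$ and $k\in T$ with $m_{jk}\ne0$. The identity $\partial_j\partial_ku=0$ gives
$$g_{jk}=2\tau m_{jk},\qquad m_{jk}g+m_jg_k+m_kg_j=2\tau m_jm_k.\tag{8}$$
Apply $\partial_j\partial_k$ to the second equation. Multilinearity yields $3m_{jk}g_{jk}=2\tau m_{jk}^2$. Together with the first equation, this forces $\tau=0$ and $g_{jk}=0$.

Applying $\partial_j$ to the second equation now gives $2m_{jk}g_j=0$. Hence $g_j=0$, and likewise $g_k=0$. The equation reduces to $m_{jk}g=0$, so $g=0$.

Thus (II) holds for $s>h$, and Theorem 1 applies. The average of the fitted means over $x_1,\dots,x_N$ estimates $\mu$ with expected error $O(N^{-1/2})$. For the matching lower bound, take a constant propensity, shift the intercept by a small multiple of $N^{-1/2}$, and use (4). Shifting a slope gives the same lower bound for that slope.

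*Step 2: the lower bound in (ii).* We first record a tail bound. Suppose two normal regression populations share $f$ and $\sigma$, and have mean functions bounded in absolute value by $M'$. Suppose their products $q=\pi p_\theta$ and $q'=\pi'p_{\theta'}$ agree for $|y|\le\sigma\sqrt{2\log N}+M'$. The total variation distance for one observation, including the part with $R=0$, is at most $\int|q-q'|f\,d\lambda$. Hence
$$\Delta\le4N\bar\Phi(\sqrt{2\log N})\to0.\tag{9}$$

Let $(S,T)$ be a hole with $|S|=|T|=s$. Write $m=m^{(1)}+m^{(2)}$, where $m^{(2)}$ collects the terms that meet $S$. Then $m^{(1)}$ is free of $x_S$ and $m^{(2)}$ is free of $x_T$. Let $M$ bound both in absolute value.

For $\epsilon>0$ and a propensity $\pi_0$ free of $x_{S\cup T}$, set
$$t=\sigma\sqrt{2\log N}+2M+1,\qquad\kappa=\frac{\epsilon}{2(t+2M)},\qquad\delta=\sigma^2\kappa\sim\frac{\sigma\epsilon}{\sqrt{8\log N}}.$$
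Let $p_\pm$ be the normal densities with means $m\pm\delta$ and variance $\sigma^2$. Define
$$\begin{aligned}\pi_+&=\pi_0\exp\{-\epsilon/2-\kappa([y]_t-2m^{(1)})\},\\ \pi_-&=\pi_0\exp\{-\epsilon/2+\kappa([y]_t-2m^{(2)})\}.\end{aligned}\tag{10}$$
Both lie in $[e^{-\epsilon}\pi_0,\pi_0]$. The first is free of $x_S$ and the second is free of $x_T$. For $|y|\le t$,
$$\log(\pi_-/\pi_+)=2\kappa(y-m)=\log(p_+/p_-).$$
So $\pi_+p_+=\pi_-p_-$ on this range, and (9) applies once $\delta\le1$.

Now take $\pi_0=b$ and $\epsilon=\Lambda$. Choose a point of $\Theta$ with $\sigma=\bar\sigma$ and an interior intercept. Both populations belong to $\mathcal P_s(\Theta)$ for large $N$, and their means differ by $2\delta$. By (4), $\mathcal R_N(s)\ge\{1-o(1)\}\delta$.

*Step 3: the upper bound in (ii).* It suffices to treat $s=0$. Put $J=\lceil\log N\rceil$ and $k_N=\lceil\log^2N\rceil$, and divide $\mathcal X$ into $J^p$ equal cubes. In a cube $C$, let $\hat m_C$ be the average of the $k_N$th largest and $k_N$th smallest observed responses, truncated to $[-N,N]$. Set $\hat m_C=0$ if $C$ has fewer than $k_N$ respondents. The estimator is
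$$\tilde\mu=N^{-1}\sum_i\hat m_{C(x_i)},$$
where $C(x)$ is the cube containing $x$.

Let $m_C$ be the value of $m$ at the center of $C$. Uniformly over $\Theta$, we have $|m-m_C|\le\omega=O(1/\log N)$ on $C$. Also $P_C=P(X\in C)$ lies in $[K^{-1}J^{-p},KJ^{-p}]$. Fix $\alpha>0$ and, for large $N$, define $z_1<z_2$ by
$$NP_C\,a\,\bar\Phi(z_1)=e^\alpha k_N,\qquad NP_C\,b\,\bar\Phi(z_2)=e^{-\alpha}k_N.$$
Then $z_1\sim\sqrt{2\log N}$ uniformly. The normal hazard at $z$ exceeds $z$, so
$$z_1(z_2-z_1)\le\log\{\bar\Phi(z_1)/\bar\Phi(z_2)\}=\Lambda+2\alpha.$$

The number of respondents in $C$ above $m_C+\sigma z_1-\omega$ is binomial with mean at least $e^\alpha k_N$. The number above $m_C+\sigma z_2+\omega$ is binomial with mean at most $e^{-\alpha}k_N$. By Chernoff's inequality, the $k_N$th largest response lies between these levels, except with probability $2e^{-c_\alpha k_N}$ for some $c_\alpha>0$. The lower tail is symmetric.

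Outside an event of probability $4J^pe^{-c_\alpha k_N}=o(N^{-2})$, all cubes therefore satisfy
$$|\hat m_C-m_C|\le\frac{\sigma(z_2-z_1)}2+\omega\le\{1+o(1)\}\frac{\bar\sigma(\Lambda+2\alpha)}{\sqrt{8\log N}}.\tag{11}$$
By truncation, the exceptional event contributes $o(N^{-1})$ to the risk. Finally,
$$E\Big|N^{-1}\sum_im_{C(x_i)}-\mu\Big|\le\omega+O(N^{-1/2}).$$
The estimator does not involve $\alpha$, so letting $\alpha\downarrow0$ proves (ii).

*Step 4: proof of (iii).* Step 1 covers $s>p/2$. For $s\le p/2$, subtract the estimates $\hat m_C$ in two corner cubes that differ only in coordinate $j$. By (11), this estimates $\beta_j$ with expected error $O((\log N)^{-1/2})$.

For the lower bound we may assume $s\ge1$, since $\mathcal P_0\supset\mathcal P_1$. Choose disjoint $S,T$ of size $s$ with $j\in S$, and an interior point $\theta$ of $\Theta$. Write $m=w+g_S+g_T$, where $g_S$ and $g_T$ are the linear terms in $x_S$ and $x_T$.

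Obtain $\theta'$ by multiplying the slopes in $S$ by $\tau$ and those in $T$ by $1/\tau$, with $\tau$ near one. The cross term $g_Sg_T$ cancels, leaving
$$\begin{aligned}2\sigma^2(\ell_{\theta'}-\ell_\theta)={}&\{2(\tau^{-1}-1)g_T(y-w)-(\tau^{-2}-1)g_T^2\}\\&+\{2(\tau-1)g_S(y-w)-(\tau^2-1)g_S^2\}.\end{aligned}$$
So $\ell_{\theta'}-\ell_\theta=u_1+u_2$ as in (2), with $|u_1|,|u_2|\le C|\tau-1|(1+|y|)$.

Give $\theta'$ the propensity $\sqrt{ab}\,e^{-[u_1]_{\Lambda/2}}$, and give $\theta$ the propensity $\sqrt{ab}\,e^{[u_2]_{\Lambda/2}}$. Take $\tau=1+c/\sqrt{\log N}$ with $c>0$ small. No truncation then occurs on the range of $y$ required for (9), so the two products agree there. The values of $\beta_j$ differ by $c|\beta_j|/\sqrt{\log N}$, and (4) completes the proof. ∎

### Proof of Corollary 3

Use (10) with $S=\{j\}$, $T=\{k\}$, and the given $\pi_0$ and $\epsilon$. Parts (i), (iii) and (iv) were shown in Step 2 above. For (ii), $\pi_+$ is free of $x_j$ and $\partial_k\log\pi_+=2\kappa\beta_k\ne0$. Similarly, $\pi_-$ is free of $x_k$ and $\partial_j\log\pi_-=-2\kappa\beta_j\ne0$. ∎

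### Proof of Theorem 4

Let $p_j$ be the stated normal density, and let $p_0$ be the one with intercept zero. Put $\kappa_j=\delta_j/\sigma^2$ and $g_j(y)=\exp\{-\kappa_jy+\delta_j^2/(2\sigma^2)\}$. Then
$$p_j/p_0=g_j(y)^{-1}\exp\Big(-\kappa_j\sum_k\beta_kx_k\Big).$$
Define
$$\pi_j(y,x)=c\,\frac{g_j(y)}{\sum_lg_l(y)}\exp\Big\{\sum_k(\kappa_j-\kappa_k)\beta_kx_k\Big\}.$$
Since $\mathcal X$ is bounded, a small $c>0$ puts every $\pi_j$ in $(0,1)$. The function $\pi_j$ is free of $x_j$ and depends on every other covariate. The product
$$\pi_jp_j=c\,p_0\exp\Big(-\sum_k\kappa_k\beta_kx_k\Big)\Big/\sum_lg_l(y)$$
does not depend on $j$, so the observed laws coincide. Under this common law, the probabilities of selecting $\{1\},\dots,\{p\}$ sum to at most one. ∎

### Proof of Theorem 5

Condition (A3) holds for all three types. Given $S,T$, fix $j\in S$ and $k\in T$, allowing $j=k$, and put $H_\theta=\partial_j\partial_k\ell_\theta$. By (F1) and (F2), the premise of (I) implies that $H_\theta=H_{\theta'}$ and that $\ell_\theta-\ell_{\theta'}$ is bounded. If the score in direction $v$ splits, then $v^{\mathsf T}\nabla_\theta H_\theta=0$. Steps 1–3 verify (I) and (II), so that Theorem 1(i) applies.

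*Step 1: nonnormal models of type (a).* Let $\chi=\psi''$ and $z=(y-\eta)/\sigma$. The function $\chi$ is not constant, since $\xi$ is not normal. We have
$$H_\theta=\beta_j\beta_k\sigma^{-2}\chi(z)=\beta_j\beta_k\,\partial_y^2\ell_\theta.$$
Since $\partial_lH_\theta=-\beta_l\partial_yH_\theta$ and $\partial_yH_\theta\not\equiv0$, the function $H_\theta$ determines all slopes.

Under the premise of (I), it follows that $\ell_\theta-\ell_{\theta'}$ is affine in $y$. Being bounded, it is constant in $y$, and it vanishes because both densities integrate to one. Comparing quantiles gives $\sigma=\sigma'$ and $\beta_0=\beta_0'$. So (I) holds.

For $v=(v_0,\dots,v_p,v_\sigma)$, the equation $v^{\mathsf T}\nabla_\theta H_\theta=0$ reads
$$\Big(\frac{\sigma v_j}{\beta_j}+\frac{\sigma v_k}{\beta_k}-2v_\sigma\Big)\chi(z)=\Big(v_0+\sum_{l=1}^pv_lx_l+v_\sigma z\Big)\chi'(z).$$
Here $z$ and $x$ vary freely. Taking $z$ with $\chi'(z)\ne0$ gives $v_1=\dots=v_p=0$. The equation then implies that $(v_0+v_\sigma z)^2\chi(z)$ is constant.

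If $v_\sigma\ne0$, that constant is zero and $\chi\equiv0$, which is impossible. So $v_\sigma=0$, and then $v_0\chi'\equiv0$ gives $v_0=0$. Thus (II) holds.

*Step 2: nonexceptional models of types (b) and (c).* Now $H_\theta=\beta_j\beta_k\chi(\eta)$. In (b), $\chi=-\zeta''$. In (c), we evaluate at $y=1$ and take $\chi=(\log\Phi)''$ and $\mathcal I=\mathbb R$. In both cases $\chi$ is analytic and nonconstant on $\mathcal I$.

A splitting score satisfies
$$(v_j/\beta_j+v_k/\beta_k)\chi(\eta)+\Big(v_0+\sum_{l=1}^pv_lx_l\Big)\chi'(\eta)=0.$$
On an open set where $\chi'(\eta)\ne0$, the affine function $v_0+\sum_lv_lx_l$ is a function of $\eta$. It therefore equals $\tau\eta+\gamma$ for some constants $\tau,\gamma$, and $v_l=\tau\beta_l$ for $l\ge1$.

The equation now implies that $(\tau z+\gamma)^2\chi(z)$ is constant on an interval, hence on $\mathcal I$. If $v\ne0$, then $\tau\ne0$ because $\chi$ is nonconstant, and $\chi(z)=C/(z-z_0)^2$. In (b), integrating twice shows that $\zeta$ is the cumulant function of an affine image of a gamma family, which is excluded. In (c), this form is impossible for a nonconstant function analytic on $\mathbb R$. So (II) holds.

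We turn to (I). In (b) with unbounded $\mathcal Y$, boundedness of $y(\eta-\eta')-\zeta(\eta)+\zeta(\eta')$ gives $\eta=\eta'$. In the remaining cases $\mathcal I=\mathbb R$. Comparing the $x$-gradients of $H_\theta=H_{\theta'}$ at a point where $\chi'(\eta)\ne0$ shows that $\eta'=\tau\eta+\gamma$ with $\tau\ne0$. By analyticity,
$$\chi(z)=\tau^2\chi(\tau z+\gamma),\qquad z\in\mathbb R.\tag{12}$$

In (b) with bounded $\mathcal Y$, the mean $\zeta'$ is bounded, so $\zeta''$ is positive and integrable. Integrating (12) gives $|\tau|=1$. If $\tau=-1$, then $\zeta''$ is symmetric about $\gamma/2$. The member of the family with natural parameter $\gamma/2$ is then symmetric, which is excluded. In (c), the limits $\chi(-\infty)=-1$ and $\chi(\infty)=0$ force $\tau=1$.

With $\tau=1$, a nonzero $\gamma$ would make $\chi$ periodic. This contradicts integrability in (b) and the two limits in (c). Hence $\theta=\theta'$.

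*Step 3: exceptional models with $s>p/2$.* Now there is some $j\in S\cap T$. The normal model of type (a) is covered by Theorem 2(i).

In (b), $\partial_j\ell_\theta=\beta_j\{y-\zeta'(\eta)\}$. Since $\mathcal Y$ has at least two points and $\zeta''>0$, this function determines $\beta_j$ and then $\eta$. By (F1) and (F2), (I) holds. Its derivative in direction $v$ is
$$v_j\{y-\zeta'(\eta)\}-\beta_j\zeta''(\eta)\Big(v_0+\sum_{l=1}^pv_lx_l\Big).$$
This vanishes identically only if $v=0$, so (II) holds.

*Step 4: exceptional models with $s\le p/2$.* Take disjoint $S,T$ of size $s$. Every function that is affine in $x$ for each $y$ splits over $(S,T)$.

In a normal model the intercept score has this form. In a gamma model, $\zeta'(z)=c_1-c_2/(z-z_0)$. The direction in which $\eta$ has derivative $\eta-z_0$ gives the score $(\eta-z_0)(y-c_1)+c_2$, which is again affine in $x$. So (II) fails in both cases. Condition (A4) holds because the scores grow polynomially in $y$ and the distributions have locally uniform exponential tails. Theorem 1(iii) applies.

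Finally, suppose $\mathcal Y$ is bounded and the member with natural parameter $z_0$ is symmetric. Then $\zeta(z)-\zeta(2z_0-z)=2\zeta'(z_0)(z-z_0)$. Define $\theta'\ne\theta$ by $\eta'=2z_0-\eta$. The difference
$$\ell_{\theta'}-\ell_\theta=-2(\eta-z_0)\{y-\zeta'(z_0)\}$$
is affine in $x$. For $\theta\in\Omega$ close enough to $(z_0,0,\dots,0)$, it splits as $u_1+u_2$ with $|u_1|,|u_2|\le\Lambda/2$. Then
$$\sqrt{ab}\,e^{-u_1}p_{\theta'}=\sqrt{ab}\,e^{u_2}p_\theta,$$
with propensities in $\Pi_S$ and $\Pi_T$. So (I) fails, and Theorem 1(iii) completes the proof. ∎
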